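\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}

\title{Roughly Weighted Ideal Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple game is ideal if it is the access structure of an ideal secret sharing scheme. Hameed and Slinko determined the roughly weighted members of two families of ideal games, the disjunctive and the conjunctive hierarchical games. We characterize rough weightedness for all ideal games, and more generally for all matroid ports. Such a game without dummies is roughly weighted if and only if it has integer rough weights, any two of which differ by at most one. The weights are given by a formula in the ranks of a single coalition and of its complement. For complete ideal games we obtain an explicit classification, from which that of Hameed and Slinko follows.
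\end{abstract}

\section{Introduction}

Suppose that a hospital, staffed by consultants, registrars and trainees, opens a sealed record at the request of any two consultants, or of any four doctors who are not all trainees. Seniority enters this rule twice: senior members can act in smaller numbers, and junior members cannot act unsupervised. If there are exactly four trainees, the rule is almost a weighted vote. Give two points to a consultant and one to everybody else. Then every group with more than four points succeeds, every group with fewer fails, and only ties need a further look. Simple games with this property are called \emph{roughly weighted} \citep{TZ,GS}.

The same rule can be enforced by a secret sharing scheme whose shares are no larger than the secret. Games with this second property are called \emph{ideal}. Well-known examples are the disjunctive hierarchical games of \citet{Sim} and the conjunctive ones of \citet{Tas}. Each of these families uses seniority in only one of the two ways above, and the hospital rule belongs to neither. By a theorem of \citet{BD}, every ideal game is a port of a matroid. The ideal games that are \emph{complete}, meaning that their players can be linearly ordered by influence, were described by \citet{FP}.

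The weighted ideal games are known. \citet{BTW} and \citet{FP} found the indecomposable ones, and \citet{HS15} determined which of their compositions are weighted. This work relies on the completeness of weighted games. A roughly weighted game need not be complete, and here the closest earlier result that we know of is due to \citet{HS12}. They classified the roughly weighted disjunctive and conjunctive hierarchical games by bounding the number of levels and then solving systems of inequalities case by case.

In this paper we remove the hierarchical assumption. Theorem~\ref{main} characterizes the roughly weighted games among all matroid ports, complete or not. Once dummies are deleted, it shows that two consecutive integer weights always suffice, and it replaces the search for real weights with a combinatorial condition on one coalition. Example~\ref{large} shows that these integers cannot be bounded. For complete ideal games, Theorem~\ref{complete} turns the condition into an explicit classification, and Corollary~\ref{hier} recovers the theorem of Hameed and Slinko.

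The use of matroids to study weights in ideal games goes back to \citet{BTW}. Our main tool is an inequality, Lemma~\ref{key}, which bounds the gaps between rough weights in terms of the connectivity function of the matroid.

\section{Preliminaries}

\subsection{Simple Games and Duality}

Throughout, $P=[n]=\{1,\dots,n\}$ is the set of players, and its subsets are \emph{coalitions}. We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, and $(s,n]$ for $\{s+1,\dots,n\}$.

A \emph{simple game} $G$ divides the coalitions into winning and losing ones, so that $\emptyset$ loses, $P$ wins, and supersets of winning coalitions win. A coalition is \emph{blocking} if its complement loses. The blocking coalitions are the winning coalitions of the \emph{dual game} $G^*$. We denote by $\kappa$ and $\kappa^*$ the smallest sizes of a winning and of a blocking coalition.

\begin{definition}
Let $w\ne0$ be a vector of non-negative weights, and put $w(X)=\sum_{i\in X}w_i$. We call $[q;w]$ a \emph{rough representation} of $G$ if $w(X)\ge q$ for all winning $X$ and $w(X)\le q$ for all losing $X$. A game that has one is \emph{roughly weighted}.
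\end{definition}

Equivalently, every minimal winning coalition weighs at least $q$ and every minimal blocking coalition weighs at least $w(P)-q$. Thus $[q;w]$ represents $G$ if and only if $[w(P)-q;w]$ represents $G^*$.

A \emph{dummy} is a player who lies in no minimal winning coalition. Dummies do not affect rough weightedness. They can be added with weight zero. They can also be deleted, because $w$ cannot be supported on them: this would force $q\le0$, whereas the coalition of all dummies would lose with positive weight. We therefore consider only games without dummies.

We write $i\succeq j$ if $X+i$ wins whenever $X+j$ wins and $i,j\notin X$. The game is \emph{complete} if any two players are comparable. In that case we always number the players so that $1\succeq2\succeq\dots\succeq n$. The same order serves for $G^*$. The next fact is standard; see \citet[Lemma~3]{FK}.

\begin{lemma}\label{monotone}
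A complete roughly weighted game has a rough representation with $w_1\ge\dots\ge w_n$.
\end{lemma}

\begin{proof}
If $i<j$ and $w_i<w_j$, interchange these two weights. A winning coalition $X$ becomes lighter only if $j\in X$ and $i\notin X$, and then its new weight is the old weight of the winning coalition $X-j+i$. The same applies to blocking coalitions. Finitely many interchanges sort the weights.
\end{proof}

\subsection{Ideal Games and Matroids}

We refer to \citet{Ox} for matroid terminology. Let $M$ be a matroid on $P+p$, where $p\notin P$, with rank function $\rk$ and closure operator $\cl$. The \emph{port} of $M$ at $p$ is the game in which $X$ wins if and only if $p\in\cl(X)$. Its minimal winning coalitions are the sets $C$ for which $C+p$ is a circuit. It has no dummies exactly when $M$ is connected, and then we call it a \emph{connected port}. A connected matroid is determined by its port.

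A game is \emph{ideal} if it is the access structure of a perfect secret sharing scheme in which every share is taken from the same set as the secret. The following theorem is all that we need about such schemes.

\begin{theorem}[\citealp{BD}]\label{BD}
Every ideal game without dummies is a connected port. Every port of a matroid representable over a finite field is ideal.
\end{theorem}

Not every port is ideal \citep{Sey}. From now on, unless stated otherwise, $G$ is the port of a connected matroid $M$ of rank $r$. Then $G^*$ is the port of the dual matroid $M^*$, which is connected and has rank $r^*=n+1-r$. Minimal winning coalitions are independent, so the numbers
\[
d=r-\kappa,\qquad d^*=r^*-\kappa^*
\]
are non-negative.

Call a coalition $X$ \emph{free} if $X+p$ is independent. Free coalitions lose, and every proper subset of a minimal winning coalition is free. The free coalitions are the independent sets of $M/p$, whose rank function is
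\[
\rho(A)=\rk(A+p)-1 .
\]
Hence every free subset of $A$ extends to a free subset of $A$ of size $\rho(A)$, and $\rho(P)=r-1$. The corresponding function for $G^*$ is $\rho^*(A)=|A|+\rk(P\setminus A)-r$. For $A\ne P$ we put
\begin{equation}\label{hdef}
h(A)=\rk(A+p)+\rk(P\setminus A)-r-1=\rho(A)+\rho^*(A)-|A| .
\end{equation}
This number is the same for $G$ and $G^*$, and it is non-negative because $M$ is connected. For $S\subseteq A+p$ and $T\subseteq P\setminus A$ we have
\begin{equation}\label{local}
\rk(S)+\rk(T)-\rk(S\cup T)\le h(A)+1,
\end{equation}
since by submodularity the left side does not decrease when $S$ or $T$ is enlarged.

\subsection{The Structure of Complete Ideal Games}

This subsection is needed only for the results on complete games. For a coalition $X$ we write $x_s=|X\cap[s]|$. One may think of the players as being called in order, with the members of $X$ voting yes and the others voting no.

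\begin{definition}
Let $0=l_0\le\dots\le l_n$ and $1=u_0\le\dots\le u_n$ be integers with $l_s<u_s$ for $s<n$ and $l_n=u_n$. A \emph{state} is a pair of integers $(s,y)$ with $l_s\le y<u_s$. The \emph{roll call} of $X$ stops at the first time $s$ at which $(s,x_s)$ is not a state. In the associated \emph{roll-call game}, $X$ wins if $x_s\ge u_s$ at this time, and loses if $x_s<l_s$.
\end{definition}

The next theorem is a reformulation of the characterization of \citet{FP}; see \citet{Mo} for its relation to lattice path matroids. We include a proof because we need the thresholds in the form~\eqref{canon}. Completing a coalition by a final segment of players is a device of \citet{BTW}.

\begin{theorem}\label{rollcall}
\begin{enumerate}
\item[(a)] Every roll-call game is complete and ideal.
\item[(b)] A complete connected port is the roll-call game with the thresholds
\begin{equation}\label{canon}
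u_s=\rho([s])+1,\qquad l_s=s-\rho^*([s])=r-\rk((s,n]).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A coalition wins if and only if there is a $t$ such that $x_t\ge u_t$ and $x_s\ge l_s$ for all $s<t$. This condition is monotone in $x_1,\dots,x_n$, so the game is complete.

Let $p$ be the first unit vector of a space of dimension $u_n$. Give player $i$ a vector with independent indeterminates in the coordinates $l_{i-1}+1,\dots,u_i$ and zeros elsewhere. Over a large finite field, the indeterminates can be given values that keep all nonzero minors nonzero.

Let the roll call of $X$ stop at time $s$, and let $i$ be the $j$th member of $X\cap[s]$. Then $l_{i-1}\le j-1<u_{i-1}$, so the vector of $i$ has an indeterminate in coordinate $j$. If $X$ wins, then $x_s=u_s$. The vectors of $X\cap[s]$ therefore form a basis of the space of the first $u_s$ coordinates, which contains $p$. If $X$ loses, then also $j<u_i$, so the vector of $i$ has an indeterminate in coordinate $j+1$. The vectors of $X\cap[s]$ are therefore independent on the coordinates $2,\dots,x_s+1$. Since $x_s<l_s$, the vectors of all later players vanish on the first $x_s+1$ coordinates. So $X$ does not span $p$. Theorem~\ref{BD} now applies.

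(b) The sequences~\eqref{canon} are nondecreasing, with $l_0=0$, $u_0=1$, $l_n=u_n=r$, and $u_s-l_s=h([s])+1>0$ for $s<n$. Call $Y\subseteq[s]$ \emph{open at time $s$} if $Y$ loses and $Y\cup(s,n]$ wins. This holds if and only if $[s]\setminus Y$ is open at time $s$ in $G^*$.

Let $Y$ be open at time $s$, and let $j>s$ be the largest player for which $Z=Y\cup\{j,\dots,n\}$ wins. Then $Z-j$ loses, and by completeness so does $Z-i$ for each $i\in Y$. Any minimal winning subset of $Z$ thus contains $Y+j$, so $Y$ is free and $|Y|\le\rho([s])$. Dually $s-|Y|\le\rho^*([s])$. Hence $(s,|Y|)$ is a state.

Given $X$, let $s$ be the first time at which $X\cap[s]$ is not open. Then $1\le s\le n$. Put $Y=X\cap[s-1]$. If $s\in X$, then $Y+s$ must be winning. By completeness $Y+i$ wins for every $i\in[s]\setminus Y$, and as $Y$ loses, this gives $i\in\cl(Y+p)$. Therefore $X$ wins and $u_s=\rk(Y+p)=|Y|+1=x_s$. If $s\notin X$, the same argument in $G^*$ shows that $X$ loses and $s-x_s=\rho^*([s])+1$, that is, $x_s=l_s-1$.
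\end{proof}

We call~\eqref{canon} the \emph{canonical thresholds}. Both sequences increase in steps of $0$ or $1$. Consequently a roll call can stop with a win only on a yes, and with a loss only on a no. Moreover, if $(s,y)$ is a state with $s\ge1$, then so is $(s-1,y)$ or $(s-1,y-1)$. Every state is therefore reached by some roll call. Considering the initial segments of $P$, we also find
\[
\kappa=\min\{s: u_s=s\},\qquad \kappa^*=\min\{s: l_s=1\}.
\]

\section{Roughly Weighted Ideal Games. First Results}

We begin with the weights that will turn out to be sufficient. For a coalition $A$ with $\emptyset\ne A\ne P$, define
\begin{equation}\label{wA}
w^A_i=\begin{cases}h(A)+1,& i\in A,\\ h(A),& i\notin A,\end{cases}
\qquad q^A=(r-1)h(A)+\rho(A).
\end{equation}

\begin{lemma}\label{test}
Suppose that every minimal winning coalition $C$ with $|C|<r$ satisfies
\begin{equation}\label{testineq}
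|C\cap A|\ge\rho(A)+(r-1-|C|)\,h(A),
\end{equation}
and that the same holds in $G^*$, with $r^*$ and $\rho^*$ in place of $r$ and $\rho$. Then $[q^A;w^A]$ is a rough representation of $G$.
\end{lemma}

\begin{proof}
Inequality~\eqref{testineq} says that $w^A(C)\ge q^A$. It also holds when $|C|=r$, because $C$ is independent and so
\[
|C\cap A|\ge r-\rk(P\setminus A)=\rho(A)-h(A).
\]
Thus all winning coalitions weigh at least $q^A$. Dually, all blocking coalitions weigh at least $(r^*-1)h(A)+\rho^*(A)$. By~\eqref{hdef}, these two bounds add up to $(n-1)h(A)+h(A)+|A|=w^A(P)$.
\end{proof}

Now let $[q;w]$ be an arbitrary rough representation of $G$ in which not all weights are equal. Let $c$ be the smallest weight. There is a unique way to write
\begin{equation}\label{layers}
w=c\,\mathbf 1_P+\sum_{j=1}^z g_j\mathbf 1_{A_j},\qquad
\emptyset\ne A_1\subsetneq\dots\subsetneq A_z\subsetneq P,\quad g_j>0,
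\end{equation}
where $\mathbf 1_A$ is the indicator vector of $A$. We call $A_1,\dots,A_z$ the \emph{upper sets} of $w$. The numbers $g_j$ are the gaps between consecutive values of the weights.

\begin{lemma}\label{key}
In the notation of~\eqref{layers},
\[
\sum_{j=1}^z g_j\,h(A_j)\le c .
\]
\end{lemma}

\begin{proof}
Choose a maximal free subset of $A_1$, extend it to a maximal free subset of $A_2$, and continue up to $P$. The result is a losing coalition with $r-1$ members, of which $\rho(A_j)$ lie in $A_j$. This construction and its dual give
\[
q\ge c(r-1)+\sum_j g_j\rho(A_j),\qquad
w(P)-q\ge c(r^*-1)+\sum_j g_j\rho^*(A_j).
\]
Adding these inequalities and using~\eqref{hdef}, we obtain
\[
cn+\sum_j g_j|A_j|\ \ge\ c(n-1)+\sum_j g_j\bigl(|A_j|+h(A_j)\bigr).\qedhere
\]
\end{proof}

\section{A Characterization of Roughly Weighted Ideal Games}

We shall show that one of the upper sets of $w$ satisfies the hypothesis of Lemma~\ref{test}. The choice depends on whether $h$ vanishes on some upper set. In both cases it depends only on $w$ and $h$, so the same set is chosen for $G$ and for $G^*$. We repeatedly use the fact that a free coalition cannot be heavier than a winning one.

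\subsection{An upper set with $h=0$}

\begin{lemma}\label{zero}
Suppose that $h$ vanishes on some upper set of $w$, and let $A$ be the smallest such set. Then $|C\cap A|\ge\rho(A)$ for every minimal winning coalition $C$.
\end{lemma}

\begin{proof}
Let $A=A_j$, and let $\mu>c$ be the smallest weight in $A$. Since $h(A_i)\ge1$ for $i<j$, Lemma~\ref{key} shows that the largest weight of a player is
\[
\mu+\sum_{i<j}g_i\le\mu+c<2\mu .
\]
Suppose that $C$ is minimal winning and $|C\cap A|<\rho(A)$.

If $C\subseteq A$, take any $e\in C$. The free coalition $C-e$ has at most $\rho(A)-2$ members, so we can add two players of $A$ to it and keep it free. The result weighs at least $w(C)-w_e+2\mu>w(C)$, a contradiction.

If $C\not\subseteq A$, then $C\cap A$ is free, and there is an $a\in A\setminus C$ for which $(C\cap A)+a$ is free. The sets $S=(C\cap A)+a+p$ and $T=C\setminus A$ are independent. By~\eqref{local}, their union $C+a+p$ has rank at least $|C+a+p|-1$. It therefore contains only one circuit, namely $C+p$. For $e\in T$ it follows that $C-e+a$ is free. But $a\in A$ and $e\notin A$, so this coalition is heavier than $C$, again a contradiction.
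\end{proof}

\subsection{No upper set with $h=0$}

\begin{lemma}\label{positive}
Suppose that $h(A_j)\ge1$ for all $j$, and let $A=A_z$ be the set of players of weight greater than $c$. Let $C$ be a minimal winning coalition. Then:
\begin{enumerate}
\item[(a)] $|C|\ge r-2$;
\item[(b)] if $|C|=r-2$, then $C\subseteq A\subseteq\cl(C)$ and $h(A)=1$;
\item[(c)] if $|C|=r-1$, then $|C\cap A|\ge\rho(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{key} we have $0<\sum_j g_j\le\sum_j g_jh(A_j)\le c$. So $c>0$, all weights lie in $[c,2c]$, and the weight $2c$ can occur only if $h(A_j)=1$ for every $j$.

Let $a\in C$. The free coalition $C-a$ extends to a free coalition of size $r-1$ by the addition of a set $D$ of $r-|C|$ players. For every such $D$,
\begin{equation}\label{squeeze}
(r-|C|)\,c\le w(D)\le w_a\le2c .
\end{equation}
This proves (a).

If $|C|=r-2$, equality holds throughout~\eqref{squeeze}. Thus every $a\in C$ has weight $2c$, which gives $C\subseteq A$ and $h(A)=1$. Let $e$ be a player outside $\cl(C)=\cl(C-a+p)$. Then $C-a+e$ is free, so $D$ can be chosen to contain $e$. Hence $w_e=c$ and $e\notin A$. This proves (b).

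Finally, suppose that $|C|=r-1$ and $|C\cap A|<\rho(A)$. As $\rho(A)\le r-1$, the set $C\cap A$ is a proper subset of $C$ and is free. Extend it by one more player of $A$, and then to a free coalition $X$ of size $r-1$. The sets $X\setminus(C\cap A)$ and $C\setminus A$ have the same size. The first contains a player of weight greater than $c$, while all players of the second have the minimum weight $c$. So $w(X)>w(C)$, and this contradiction proves (c).
\end{proof}

\subsection{Complete games with weights two and one}

For complete games, case (b) of Lemma~\ref{positive} can be described exactly.

\begin{definition}\label{exc}
Let $t\ge k\ge2$ and $b\ge4$, where $b\le6$ if $k\ge3$. Put $n=t+b$. Give weight $2$ to the first $t$ players, the \emph{seniors}, and weight $1$ to the other $b$ players, the \emph{juniors}. Let coalitions of weight greater than $2k$ win and those of weight less than $2k$ lose. A coalition of weight $2k$, called a \emph{tie}, wins if it has $0$ or $4$ juniors and loses if it has $2$ or $6$. Either or both of the following amendments may be made.
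\begin{enumerate}
\item[(E1)] The ties whose juniors are exactly $t+1$ and $t+2$ win.
\item[(E2)] The ties with four juniors that contain the last $v$ players lose. Here $v=4$ if $b\ge5$, while $v$ is any fixed integer with $5\le v\le k+2$ if $b=4$.
\end{enumerate}
The resulting games, amended or not, are called \emph{exceptional}.
\end{definition}

The hospital rule with four trainees, at least two consultants and at least one registrar is exceptional, with $k=2$ and amendment (E2).

\begin{proposition}\label{exist}
Every exceptional game is complete, ideal and roughly weighted.
\end{proposition}

\begin{proof}
Rough weights are part of the definition. By Theorem~\ref{rollcall}(a) it remains to give thresholds, which need not be canonical. In the unamended game, $X$ wins if and only if $x_t\ge k$, or $x_t\ge k-2$ and $x_n\ge k+2$. So we take $u_s=k$ for $1\le s\le t$ and $u_s=k+2$ for $s>t$, together with $l_s=0$ for $s<t$, $l_s=k-2$ for $t\le s<n$, and $l_n=k+2$.

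For (E1), lower $u_{t+1}$ and $u_{t+2}$ to $k+1$. This changes the outcome exactly for the coalitions that consist of $k-1$ seniors and the first two juniors. For (E2), replace $l_s$ by $\max(l_s,k+3-v)$ for $s\ge n-v$. Coalitions with at least $k-1$ seniors meet the new requirement. A previously winning coalition with $k-2$ seniors fails it exactly when it has $k+2$ members and contains the last $v$ players.
\end{proof}

\begin{lemma}\label{exclemma}
Let $G$ be a complete connected port with $d=2$, and let $A=[t]$, where $t<n$. Suppose that $h(A)=1$, that $C\subseteq A\subseteq\cl(C)$ for some winning coalition $C$ of size $r-2$, and that $[q^A;w^A]$ is a rough representation of $G$. Then $G$ is exceptional.
\end{lemma}

\begin{proof}
Put $k=\kappa=r-2$ and $b=n-t$. Then $t\ge k$ and $\rho(A)=k-1$. The seniors, that is, the members of $A$, have weight $2$, the juniors have weight $1$, and $q^A=2k$. The canonical thresholds satisfy $u_t=k$ and $l_t=k-2$. In particular, $k\ge2$ and $b\ge l_n-l_t=4$.

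Let $X$ have $y$ seniors. Its roll call can stop with a win only after at least $k$ yes votes. If it stops with a loss at time $s$, then $X\cup(s,n]$ also loses, and so weighs at most $2k$. We draw two conclusions:
\begin{itemize}
\item a loss at or before time $t$ requires $2y+b\le2k$;
\item a tie that loses at time $s$ contains $(s,n]$.
\end{itemize}

\smallskip\noindent\textbf{Case (i).} Let $k\ge3$ and $y=k-3$. The roll call stops by time $t$, necessarily with a loss. Hence $b\le6$, and the ties with six juniors lose. For every $k$, the remaining ties have $0$, $2$ or $4$ juniors.

\smallskip\noindent\textbf{Case (ii).} Let $X$ be a tie with $y=k$. The roll call stops by time $t$, and not with a loss. So $X$ wins.

\smallskip\noindent\textbf{Case (iii).} Let $X$ be a tie with $y=k-1$. The roll call reaches the state $(t,k-1)$, so the outcome depends only on the two juniors of $X$. Suppose that $X$ wins at time $s$. If $s\ge t+3$, then $u_{t+3}\le u_s\le k+1$. A coalition that reaches the state $(t,k-2)$ and has the juniors $t+1,t+2,t+3$ would then win with weight $2k-1$, which is impossible. So $s\le t+2$. The winning coalition $X\cap[s]$ weighs at least $2k$, and therefore the juniors of $X$ are $t+1$ and $t+2$. Thus either all these ties lose, or (E1) describes the exceptions.

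\smallskip\noindent\textbf{Case (iv).} Let $X$ be a tie with $y=k-2$, and let $b\ge5$. The roll call reaches the state $(t,k-2)$, so the outcome depends only on the four juniors of $X$. Suppose that $X$ loses at time $s$. Then $X\supseteq(s,n]$ and $l_s>x_s=k+2-(n-s)$. If $s\ge n-3$, it follows that
\[
l_{n-3}\ge l_s-(s-n+3)>k-1 .
\]
A coalition of $k-1$ seniors and the last three juniors would then lose with weight $2k+1$, which is impossible. So $s\le n-4$, and the juniors of $X$ are the last four players. Thus either all these ties win, or (E2) describes the exceptions.

\smallskip\noindent\textbf{Case (v).} Let $X$ be a tie with $y=k-2$, and let $b=4$. All juniors vote yes and $x_t=l_t$, so a loss can occur only at a time $s<t$. If some of these ties lose, choose one for which this time $s$ is largest, and put $v=n-s$. Then $5\le v\le|X|=k+2$, and every losing tie of this kind contains the last $v$ players. Conversely, any tie of this kind that contains the last $v$ players has the same count $k+2-v<l_s$ at time $s$. It has too few yes votes to have won earlier, so it loses. This is again (E2).
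\end{proof}

\subsection{Main Results}

We first give the characterization for all ideal games.

\begin{theorem}\label{main}
Let $G$ be an ideal game without dummies or, more generally, a connected port. Then $G$ is roughly weighted if and only if
\begin{enumerate}
\item[(i)] $d+d^*\le1$,
\end{enumerate}
or there is a coalition $A$ with $\emptyset\ne A\ne P$ for which one of the following holds:
\begin{enumerate}
\item[(ii)] $h(A)=0$, and every minimal winning coalition has at least $\rho(A)$ members in $A$;
\item[(iii)] $d=d^*=1$, and every minimal winning coalition of size $r-1$ has at least $\rho(A)$ members in $A$;
\item[(iv)] $\max(d,d^*)=2$, $h(A)=1$, every minimal winning coalition of size $r-1$ has at least $\rho(A)$ members in $A$, and every minimal winning coalition $C$ of size $r-2$ satisfies $C\subseteq A\subseteq\cl(C)$.
\end{enumerate}
In (ii)--(iv) the condition is required of both $G$ and $G^*$, with the same $A$; for $G^*$ one uses $r^*$, $\rho^*$ and the closure in $M^*$.

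In case (i), $[\kappa;1,\dots,1]$ is a rough representation of $G$. In the other cases, so is $[q^A;w^A]$, as defined in~\eqref{wA}. In particular, $G$ is roughly weighted if and only if it has a rough representation with integer weights, any two of which differ by at most one.
\end{theorem}

\begin{proof}
Since $r+r^*=n+1$, condition (i) says that $\kappa+\kappa^*\ge n$. This is exactly the condition for equal weights to give a rough representation, and for unit weights the quota $\kappa$ then works.

Each of (ii)--(iv) implies the hypothesis of Lemma~\ref{test}. This is immediate except for a coalition $C$ of size $r-2$ in (iv). There $\rho(A)=r-3$, so $|C\cap A|=r-2=\rho(A)+h(A)$, as required.

Conversely, suppose that $G$ has a rough representation $[q;w]$ and that (i) fails. Then the weights are not all equal. If $h$ vanishes on an upper set of $w$, then Lemma~\ref{zero}, applied to $G$ and to $G^*$, gives (ii). Otherwise we apply Lemma~\ref{positive} to both games. It gives $d,d^*\le2$, and it yields (iii) when $d=d^*=1$ and (iv) when $\max(d,d^*)=2$.
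\end{proof}

Note that, when (i) fails, the proof finds $A$ among the upper sets of any given rough weights. The next example shows that the two weights may have to be arbitrarily large.

\begin{example}\label{large}
Let $r\ge3$, and let $P$ be the disjoint union of two sets $C_1,C_2$ of size $r-1$ and two sets $L_1,L_2$ of size $r$. Let the winning coalitions be $C_1$, $C_2$, and all coalitions of size at least $r$ other than $L_1$ and $L_2$. This game is ideal. Up to scaling it has exactly one rough representation, with weight $r$ on $C_1\cup C_2$, weight $r-1$ on $L_1\cup L_2$, and quota $r(r-1)$.
\end{example}

\begin{proof}
In an $r$-dimensional space over a large finite field, take a vector $p\ne0$ and four distinct hyperplanes, of which exactly the first two contain $p$. Assign them to $C_1,C_2,L_1,L_2$ in this order. Choose the vectors of the players one at a time, each in its own hyperplane $H$. At each step avoid the other three hyperplanes, and every subspace not containing $H$ that is spanned by earlier vectors, $p$ included.

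In a circuit with at most $r$ elements, the last vector chosen is spanned by the others, so these span its hyperplane. The only such circuits are therefore $C_1+p$, $C_2+p$, $L_1$ and $L_2$. The port is the stated game, which is thus ideal.

The stated weights clearly work. Let $[q;w]$ be any rough representation. Exchanging a player of $C_1$ with a player of $C_2$ turns two winning coalitions into two losing ones, so all four weigh exactly $q$. Hence every player of $C_1\cup C_2$ has weight $q/(r-1)$. Exchanges between $L_1$ and $L_2$ show in the same way that the other players have weight $q/r$.
\end{proof}

For complete games, the characterization can be expressed without matroids.

\begin{theorem}\label{complete}
Let $G$ be a complete ideal game without dummies on $n\ge2$ players, with canonical thresholds $l_s,u_s$. Then $G$ is roughly weighted if and only if at least one of the following holds:
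\begin{enumerate}
\item[(I)] there is a $t$ with $1\le t<n$ such that $u_t=l_t+1$, $\kappa\ge l_t$ and $\kappa^*\ge t-l_t$;
\item[(II)] $G$ or $G^*$ is exceptional.
\end{enumerate}
In case (I), $[l_t;\mathbf 1_{[t]}]$ is a rough representation of $G$.
\end{theorem}

\begin{proof}
Assume (I). A winning coalition either wins by time $t$, and then has at least $\kappa\ge l_t$ members in $[t]$, or it reaches the state $(t,l_t)$. A losing coalition either loses by time $t$, and then omits at least $\kappa^*\ge t-l_t$ players of $[t]$, or it reaches the same state. So $[l_t;\mathbf 1_{[t]}]$ is a rough representation. Condition (II) is sufficient by Proposition~\ref{exist} and duality.

Conversely, let $G$ be roughly weighted. We have $l_{n-1}=r-1$ and $u_{n-1}=r$, so if $d,d^*\le1$, then (I) holds with $t=n-1$. Otherwise case (ii) or (iv) of Theorem~\ref{main} occurs. By Lemma~\ref{monotone} and the remark after that theorem, we may take $A=[t]$ with $1\le t<n$.

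In case (ii), formulas~\eqref{canon} give $u_t=l_t+1$, $\kappa\ge\rho(A)=l_t$ and $\kappa^*\ge\rho^*(A)=t-l_t$, which is (I). In case (iv), Lemma~\ref{exclemma} applies to $G$ if $d=2$, and to the complete connected port $G^*$ if $d^*=2$. This gives (II).
\end{proof}

In case (I), the first $t$ players decide by a head count, and the others matter only when that count equals $l_t$. Nothing is required of the thresholds after time $t$, so the remaining players may follow an arbitrary complete ideal rule.

Finally, we deduce the classification of \citet{HS12}. Divide $P$ into consecutive levels of sizes $n_1,\dots,n_m$, and put $N_i=n_1+\dots+n_i$. Given positive integers $k_1<\dots<k_m$, a coalition $X$ wins in the \emph{disjunctive hierarchical game} $H_\exists(\mathbf n,\mathbf k)$ if $x_{N_i}\ge k_i$ for some $i$. Put $k_0=1$. The levels are pairwise inequivalent and free of dummies exactly when $n_i>k_i-k_{i-1}$ for all $i$. The conjunctive hierarchical games are the duals of the disjunctive ones, so they need no separate treatment. Both facts are from \citet{GHS}.

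\begin{corollary}[cf.\ \citealp{HS12}]\label{hier}
Let $n_i>k_i-k_{i-1}$ for all $i$. Then $H=H_\exists(\mathbf n,\mathbf k)$ is roughly weighted if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $k_1=1$;
\item[(b)] $k_m\le k_1+1$;
\item[(c)] $m\ge2$, $k_{m-1}\le k_1+1$ and $n_m=k_m-k_{m-1}+1$;
\item[(d)] $\mathbf k=(k,k+2)$, where $k=2$ or $n_2=4$;
\item[(e)] $\mathbf k=(2,3,4)$ and $n_2=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $k_1=1$, then $[0;1,0,\dots,0]$ is a rough representation, and if $m=1$, then equal weights work. So let $k_1\ge2$ and $m\ge2$.

The game $H$ is the port of the matroid in which $Y$ is independent when $|Y\cap([N_i]+p)|\le k_i$ for all $i$. The last $k_m$ players form a basis. Let $Z$ consist of the first $k_i-k_{i-1}$ players of each level $i$; this is the free coalition found by the greedy algorithm. Then
\[
r=k_m,\qquad u_t=|Z\cap[t]|+1,\qquad l_t=\max(0,k_m-n+t),
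\]
and so $\kappa=k_1$ and $\kappa^*=n-k_m+1=r^*$.

For $1\le t<n$ we have $u_t\ge2$. Hence $u_t=l_t+1$ holds exactly when $|[t]\setminus Z|=n-k_m$, that is, when $n$ is the only player after $t$ who is not in $Z$. For such $t$ the condition $\kappa^*\ge t-l_t$ is automatic. If $n_m=k_m-k_{m-1}+1$, the smallest such $t$ is $N_{m-1}$, with $l_t=k_{m-1}-1$. Otherwise it is $n-1$, with $l_t=k_m-1$. So (I) holds if and only if (b) or (c) does.

An exceptional game has minimal winning coalitions of different sizes. Since $d^*=0$, the game $H^*$ is therefore not exceptional. Suppose that $H$ is exceptional and that (b) fails. The minimal winning coalitions of $H$ have the sizes $k_1,\dots,k_m$, so $k_1=k$ and $k_m=k+2$. Thus all coalitions of size $k+2$ win. This rules out (E2), and for $k\ge3$ it forces $b=4$, since $k-3$ seniors with five juniors would lose. The exceptional games that remain are $H_\exists((t,b),(k,k+2))$ and, with (E1), $H_\exists((t,2,b-2),(k,k+1,k+2))$, where $k=2$ or $b=4$. Each of them falls under (c), (d) or (e). Conversely, every game in (d) or (e) is one of these or falls under (c).
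\end{proof}

Case (c) includes the games with $\mathbf k=(2,3,4)$ and $n_3=2$. These appear in the three-level analysis of \citet{HS12}, although they are missing from the final list in the arXiv version of that paper.

\section{Conclusion and Further Research}

We have characterized rough weightedness for all ideal games. In the absence of dummies, two consecutive integer weights always suffice. For complete ideal games the weights can be taken from $\{0,1\}$ or from $\{1,2\}$, whereas for incomplete ones they may have to be arbitrarily large.

Theorem~\ref{main} is a structural criterion and not a list of parameters. A list like that of Theorem~\ref{complete} can hardly be expected in general: case (i) alone contains the game of spanning sets of every loopless matroid of rank $r$ in which any $r+1$ elements span.

\citet{GHeS} consider the classes $\mathcal C_a$ of games with weights under which winning coalitions weigh at least $1$ and losing coalitions at most $a$. For such weights, the proof of Lemma~\ref{key} gives $\sum_j g_jh(A_j)\le c+a-1$. We leave open whether this inequality leads to a description of the ideal games in $\mathcal C_a$ for $a>1$.

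\end{document}
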